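**Brief Paper**

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Constrained Stochastic Approximation with Simultaneous Perturbations

**Key Words**—Stochastic approximation; SPSA; projection; inequality constraints; Kuhn–Tucker point.

**Abstract**—This paper gives a short, self-contained convergence proof for the projection SPSA algorithm of Sadegh (1997). The loss and constraints are continuously differentiable, the feasible set is compact and possibly non-convex, the active constraint gradients are independent, and the noise is a martingale difference with a second-moment bound. The iterates converge almost surely to a Kuhn–Tucker point if Spall's stability conditions hold for the projected gradient equation. Without those conditions, they converge to the Kuhn–Tucker set if the loss values on that set contain no interval. An example shows that Sadegh's proposition is false if the stability conditions refer to the unprojected equation.

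## 1. *Introduction*

Simultaneous perturbation stochastic approximation (SPSA) estimates a gradient from two noisy values of the loss (Spall, 1992). Sadegh (1997) adapted it to inequality constraints, keeping both the iterates and the measurements feasible. Proposition 1 of that paper asserts almost-sure convergence to the Kuhn–Tucker set. Its proof takes error estimates from Spall (1992) and leaves the convergence argument to Theorem 5.3.1 of Kushner and Clark (1978).

That route interpolates both the iterates and the accumulated projection corrections, proves their equicontinuity, and identifies the limiting correction as a normal vector. The corrections are delicate when the noise is unbounded, as it is in SPSA. Borowski and Miasojedow (2025) report a gap at this point in Kushner and Yin (2003), and fill it for rectangular sets. Majewski *et al.* (2018) and Davis *et al.* (2020) treat related algorithms through differential inclusions.

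The present proof never estimates the corrections. It rests on one observation: locally, projection does not increase the distance to a point placed slightly *inside* the feasible set. The usual squared-distance estimate of convex optimization therefore applies without convexity. The only probabilistic result needed is that an $L^2$-bounded martingale converges.

One hypothesis needs care. Sadegh imports Spall's conditions A4–A5, which require an asymptotically stable point whose domain of attraction has a compact subset visited infinitely often. Spall states them for $\dot X=-\nabla L(X)$, the mean equation of the unconstrained algorithm. *Taken verbatim, they make Sadegh's proposition false*, as we show. We prove the proposition with A4–A5 referred to the mean equation of the projected algorithm; Jia *et al.* (2023) adapt them similarly for another constrained method. We also prove it without A4–A5 when the Kuhn–Tucker values contain no interval. Remark 1 explains how the other hypotheses are read.

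Several ingredients are borrowed. Combining local descent with a level-crossing argument is the method of Nurminskii (1979). Ermoliev and Norkin (1998) applied it to non-convex feasible sets, and theirs is the closest earlier approach; see also Davis *et al.* (2020, Section 3.3). Recognizing a solution from a distance inequality is familiar from monotone evolution equations (Brézis, 1973). The closing stability argument is that of Kushner and Clark.

Section 2 contains the convergence result and its whole proof. Section 3 gives the counterexample, on which Section 2 does not depend. Section 4 concludes.

## 2. *The projection algorithm and its convergence*

The problem is to minimize $L$ over $G=\{\theta\in\mathbb R^p:q_i(\theta)\le0,\ i=1,\dots,s\}$. Constraint $i$ is *active* at $x$ if $q_i(x)=0$. We write $B(x,r)$ for the closed Euclidean ball.

*Assumption 1.* The set $G$ is non-empty and bounded, the $q_i$ are $C^1$, and the active gradients are linearly independent at each point of $G$. The loss $L$ is $C^1$ on an open set containing $G$, with gradient $g$.

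Let $KT$ be the set of $x\in G$ at which $-g(x)$ is a non-negative combination of the active gradients. Call $v$ *inward* at $x\in G$ if $\nabla q_i(x)\cdot v<0$ for every active $i$. In that case $x+tv$ satisfies all constraints strictly for small $t>0$. Inward vectors exist by linear independence, and are therefore dense in the cone

$$C(x)=\{v:\nabla q_i(x)\cdot v\le0\text{ for every active }i\}.$$

The algorithm uses gains $a_k,c_k$ and random perturbations $\Delta_k$ with $|\Delta_k|\le\alpha_0$. It also uses non-empty sets $G_k=\{\theta:q_i(\theta)\le r_k\text{ for all }i\}$, where $r_k<0$, $r_k\to0$, and all points within $c_k\alpha_0$ of $G_k$ lie in $G$. Let $P$ and $P_k$ be any measurable nearest-point maps onto $G$ and $G_k$. Starting from $\theta_1\in G$, put $\theta_k'=P_k(\theta_k)$ and

$$\hat g_{kl}=\frac{L(\theta_k'+c_k\Delta_k)-L(\theta_k'-c_k\Delta_k)+\epsilon_k}{2c_k\Delta_{kl}},\qquad \theta_{k+1}=P(\theta_k-a_k\hat g_k).\tag{1}$$

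Here $l=1,\dots,p$, and $\epsilon_k$ is the difference of the two measurement errors. Let $\mathcal F_k$ be the history before iteration $k$.

*Assumption 2.* The gains are positive and tend to zero, with $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$. The vector $\Delta_k$ is independent of $\mathcal F_k$ and has independent zero-mean components. For some constant $\alpha$ and all $k,l$,

$$E(\epsilon_k\mid\mathcal F_k,\Delta_k)=0,\qquad E\Delta_{kl}^{-2}\le\alpha,\qquad E(\epsilon_k/\Delta_{kl})^2\le\alpha .$$

*Remark 1.* These are the hypotheses as they are used in Sadegh (1997), less the third derivatives of $L$ and the symmetry of the perturbations. Three conventions are made explicit.

- Sadegh requires independent gradients on $\partial G$ and identifies the interior of $G$ with the strictly feasible set. Together these give the condition in Assumption 1.
- The noise is centered given the past, as in Spall (1992); see also Remark 3.
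- Spall's A2 bounds the second moments of the noise and of $1/\Delta_{kl}$, in order to bound that of their product. We assume the product bound. It follows from A2 if $\epsilon_k$ is independent of $\Delta_k$ or the $|\Delta_{kl}|$ are bounded away from zero. In general it cannot be omitted (Remark 5).

The *projected equation* is

$$\dot X=\text{the point of }C(X)\text{ nearest to }-g(X).\tag{2}$$

Its solutions are absolutely continuous curves in $G$ that satisfy (2) almost everywhere. Uniqueness is not assumed, so stability and attraction refer to all solutions from a given point.

*Proposition 1.* Under Assumptions 1 and 2, almost surely some limit point of $\{\theta_k\}$ lies in $KT$. Moreover,

$$\operatorname{dist}(\theta_k,KT)\to0\quad\text{a.s.}$$

under either of the following conditions.

(a) The set $L(KT)$ contains no interval of positive length.

(b) (A4–A5 for the projected equation.) Equation (2) has an asymptotically stable point $\theta^*$, and almost surely $\theta_k$ visits a compact subset $S$ of its domain of attraction infinitely often.

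Under (b), $\theta_k\to\theta^*\in KT$ a.s.

*Proof. Step 1: the errors.* Put $\bar g_k=E(\hat g_k\mid\mathcal F_k)$ and $e_k=\hat g_k-\bar g_k$. Strictly feasible points are dense in the compact set $G$, and any finite set of them lies in $G_k$ for large $k$. Hence $\sup_{x\in G}|P_k(x)-x|\to0$. By the mean value theorem and uniform continuity of $g$, the numerator in (1) equals

$$2c_k\,[\,g(\theta_k)\cdot\Delta_k+o(1)\,]+\epsilon_k,$$

with $o(1)$ uniform over sample points. Since $E(\Delta_{kj}/\Delta_{kl})=0$ for $j\ne l$, Assumption 2 gives

$$\bar g_k-g(\theta_k)\to0\ \text{ a.s.},\qquad E|\hat g_k|^2=O(c_k^{-2}).$$

Consequently the series

$$\sum a_k^2|\hat g_k|^2,\qquad\sum a_ke_k,\qquad\sum a_ke_k\cdot\theta_k\tag{3}$$

converge a.s.: the first has finite mean, and the others are $L^2$-bounded martingales. Fix a sample path with these properties. On it, $|\theta_{k+1}-\theta_k|\le2a_k|\hat g_k|\to0$.

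*Step 2: comparison with an inner point.* Let $x\in G$, let $v$ be inward at $x$, and let $R>0$. We claim that for every sufficiently small $\rho>0$, the point $w=x+\rho v$ satisfies

$$|P(u)-w|\le|u-w|\quad\text{whenever }P(u)\in B(x,R\rho).\tag{4}$$

Write $y=P(u)$. For small $\rho$, a constraint active at $y$ is also active at $x$. Then $q_i(y)=q_i(x)$ gives $\nabla q_i(x)\cdot(y-x)=o(\rho)$. Thus, uniformly in $y$,

$$\nabla q_i(y)\cdot(w-y)=\rho\,\nabla q_i(x)\cdot v+o(\rho)<0 .$$

So the segment from $y$ to $w$ begins in $G$. As $y$ is nearest to $u$, we have $(u-y)\cdot(w-y)\le0$, which gives (4).

Apply (4) to $u=\theta_k-a_k\hat g_k$, square, and sum. Whenever $\theta_{n+1},\dots,\theta_m\in B(x,R\rho)$,

$$|\theta_m-w|^2\le|\theta_n-w|^2-2\sum_{k=n}^{m-1}a_k\,\bar g_k\cdot(\theta_k-w)+\eta_n,\tag{5}$$

where $\eta_n$ does not depend on $m$, and $\eta_n\to0$ by (3).

*Step 3: descent.* Let $x\in G\setminus KT$. We claim that for every sufficiently small $\rho$ there is $\delta>0$ with the following property.

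(D) *If $n$ is large and $\theta_n\in B(x,\rho/2)$, the iterates from index $n$ reach $\{L<L(x)-\delta\}$ before leaving $B(x,3\rho)$.*

Let $z$ be the point of least norm in the convex hull of $g(x)$ and the active gradients. Linear independence and $x\notin KT$ give $z\neq0$. Hence $v=-z/|z|$ is inward and $g(x)\cdot v\le-|z|$. Use Step 2 with this $v$ and $R=4$, and put $\delta=\rho|z|/3$. Uniformly for $y\in B(x,4\rho)$,

$$g(y)\cdot(y-w)=L(y)-L(x)-\rho\,g(x)\cdot v+o(\rho)\ \ge\ L(y)-L(x)+3\delta+o(\rho).$$

So for small $\rho$ and large $k$, we have $\bar g_k\cdot(\theta_k-w)\ge\delta$ whenever $\theta_k\in B(x,4\rho)$ and $L(\theta_k)\ge L(x)-\delta$.

Take $n$ so large that also $\eta_n\le\rho^2$ and all steps from $n$ on are shorter than $\rho$. Note that $|\theta_n-w|\le3\rho/2$. As long as $L(\theta_k)\ge L(x)-\delta$ for $n\le k<m$, induction using (5) gives

$$|\theta_m-w|^2\le4\rho^2-2\delta\sum_{k=n}^{m-1}a_k .$$

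Indeed, this bound puts $\theta_m$ in $B(x,3\rho)$, hence $\theta_{m+1}$ in $B(x,4\rho)$, so (5) applies at the next index. Since $\sum a_k=\infty$, the bound cannot hold for all $m$. This proves (D).

By (D), a limit point at which $L$ equals $\liminf L(\theta_k)$ lies in $KT$. This is the first assertion.

*Step 4: case (a).* Suppose some limit point is outside $KT$. Then (D) shows that $L(\theta_k)$ does not converge. Choose

$$\liminf L(\theta_k)<\ell<\ell'<\limsup L(\theta_k),\qquad\ell\notin L(KT).$$

There are infinitely many $n$ such that $L(\theta_{n-1})<\ell$, while from index $n$ the loss stays at least $\ell$ until it exceeds $\ell'$. Let $x$ be a limit point of these $\theta_n$. The steps tend to zero, so $L(x)=\ell$ and $x\notin KT$. Take $\rho$ so small that $L<\ell'$ on $B(x,3\rho)$. For large such $n$ with $\theta_n$ near $x$, (D) makes the loss fall below $\ell$ before it exceeds $\ell'$. This contradiction settles (a).

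*Step 5: case (b).* Put $t_n=\sum_{k<n}a_k$ and take $M>\sup_k|\bar g_k|$. We use (5) first to bound the speed of the iterates, and then to identify their direction.

Apply Step 2 at any $x\in G$, with a unit inward $v$ and $R=4$. If $n$ is large, $\theta_n\in B(x,\rho/2)$ and $0\le t_m-t_n\le\rho/(4M)$, the same induction as in Step 3 gives

$$|\theta_m-w|^2\le\tfrac94\rho^2+4M\rho\,(t_m-t_n)+\eta_n\le4\rho^2,$$

so $|\theta_m-\theta_n|\le4\rho$. Given $\sigma>0$, cover $G$ by finitely many such balls $B(x,\rho/2)$ with $\rho\le\sigma$. Split any late range of indices into blocks, each starting in one of these balls and lasting between $\rho/(5M)$ and $\rho/(4M)$ for that ball's $\rho$. The last block may be shorter. Summing over blocks gives

$$|\theta_m-\theta_n|\le20M(t_m-t_n)+4\sigma\qquad(m\ge n,\ n\text{ large}).$$

Let $X_n$ be the piecewise linear curve with $X_n(t_m-t_n)=\theta_m$ for $m\ge n$. By the Arzelà–Ascoli theorem, any sequence of these curves with $n\to\infty$ has a subsequence converging locally uniformly to a $20M$-Lipschitz curve $X$ in $G$.

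Suppose $d=\dot X(t)$ exists, and put $x=X(t)$. Then $d\in C(x)$, because $X$ stays in $G$. For any inward $v$, $R=20M+1$ and small $\rho$, inequality (5) passes to the limit as

$$|X(t+\rho)-w|^2\le|x-w|^2-2\int_t^{t+\rho}g(X)\cdot(X-w).$$

Divide by $\rho^2$ and let $\rho\to0$. This gives $|d-v|^2\le|v|^2-g(x)\cdot(d-2v)$, that is,

$$(-g(x)-d)\cdot(2v-d)\le0 .$$

The vectors $2v$ are dense in $C(x)$, so $d$ is the point of $C(x)$ nearest to $-g(x)$. Thus $X$ solves (2).

Take first a limit $X$ along indices with $\theta_n\in S$. Then $X(t)\to\theta^*$. Each $X(t)$ is a limit point of the iterates, so $\theta^*$ is one too.

Given $\sigma>0$, choose $0<\sigma'<\sigma/2$ so that all solutions from $B(\theta^*,\sigma')$ stay in $B(\theta^*,\sigma/2)$ and tend to $\theta^*$. Suppose the iterates leave $B(\theta^*,\sigma)$ infinitely often. Take a limit $X$ along their last visits to $B(\theta^*,\sigma')$ before these exits. It stays in $B(\theta^*,\sigma/2)$ and lies in $B(\theta^*,\sigma'/2)$ at some positive time. So the iterates return to $B(\theta^*,\sigma')$ before exiting, a contradiction. Hence $\theta_k\to\theta^*$, and $\theta^*\in KT$ by the first assertion. □

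*Remark 2.* Condition (a) holds if $KT$ is countable, or if $L$ and the $q_i$ are convex. It also holds if $L$ and the $q_i$ are $C^p$. Indeed, each Kuhn–Tucker point is critical for $L$ on the manifold of feasible points with the same active set. There are finitely many such manifolds, and the critical values of a real $C^p$ function on a $C^p$ manifold of dimension at most $p$ form a null set (Sard, 1942). For smooth problems, Steps 1–4 are therefore the entire proof.

*Remark 3.* It suffices that Assumption 2 hold for $\mathcal F_k=\sigma(\theta_1,\dots,\theta_k)$. In that case replace $\hat g_k$ by $E(\hat g_k\mid\mathcal F_{k+1})$, which preserves $\bar g_k$ and the second-moment bound. The statement that $\theta_{k+1}$ is a nearest point to $u$ is a family of affine inequalities in $u$, so it survives this conditioning. Nothing else about $P$ was used.

## 3. *A counterexample*

We now show that A4–A5 for the unprojected equation cannot replace (a) or (b). The underlying phenomenon is Whitney's (1935) function that is non-constant on an arc of critical points. Its consequences are known for gradient flows (Hurley, 1995; see also Tadić and Doucet, 2017) and for subgradient sequences (Ríos-Zertuche, 2020). Here the sets $G_k$ steer algorithm (1) along such an arc.

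*Proposition 2.* There is an instance of (1) satisfying Assumptions 1 and 2 in which $G$ is a box, the perturbations are Bernoulli $\pm1$, the measurements are exact, $L$ has bounded continuous third derivatives on $\mathbb R^p$, and $\dot X=-g(X)$ has a globally asymptotically stable point, but $\operatorname{dist}(\theta_k,KT)\not\to0$ with probability at least $1/2$.

Such an instance satisfies Spall's A1–A5, with $S=G$, and the conditions of his Lemma 1.

*Proof. The loss.* By Assouad (1983), for some $m$ there is a curve $\gamma:[-2,2]\to[-\frac12,\frac12]^m$ with $|\gamma(u)-\gamma(u')|$ between two positive multiples of $|u-u'|^{1/4}$. On its image $\Gamma$, define $W(\gamma(u))=u$. By Whitney (1934), a function on a compact set with increments $O(|x-x'|^4)$ has a $C^3$ extension whose derivatives of orders one to three vanish on that set. Extend $W$ in this way. Then $|\nabla W(x)|=O(\operatorname{dist}(x,\Gamma)^2)$ on $[-1,1]^m$.

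Let $V$ be a smooth curve of period one through all vertices of $[-1,1]^m$. Write $\theta=(x,y,z)$ and let $G=[-1,1]^m\times[-1,1]\times[0,1]$, described by affine constraints with unit gradients. Near $G$, put

$$L=yW(x)-\tfrac12y^2+\tfrac12z^4\,\bigl|x-V(\log|z|)\bigr|^2+Az .$$

The third term, set to zero at $z=0$, is $C^3$.

Using a cutoff, extend $L$ as $\Phi+\frac12|\theta|^2+Az$, where $\Phi$ is $C^3$, independent of $A$, and compactly supported in some slab $|z|\le Z$. For large $A$ we have $\partial L/\partial z\ge1$ on $z\ge-Z$. On $z<-Z$ we have $g(\theta)=\theta-\theta^*$, with $\theta^*=(0,0,-A)$. So $\theta^*$ is globally asymptotically stable.

*The algorithm.* Number the iterations from a large $K$. Implied constants below do not depend on $K$. Put

$$a_k=1/k,\qquad c_k=[K(k-K+1)]^{-1/4}\le k^{-1/4},\qquad\tau_k=\log\log k .$$

Interpolate $\gamma(2\sin\tau)$ linearly between the nodes $\tau=j^{1/25}$, $j=1,2,\dots$, and let $\psi_k$ be the value at $\tau_k$. The node spacing is of order $\tau^{-24}$, and $\tau_{k+1}-\tau_k\le a_ke^{-\tau_k}$. Therefore

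$$|\psi_k-\gamma(2\sin\tau_k)|=O(\tau_k^{-6}),\qquad|\psi_{k+1}-\psi_k|=O(a_k\tau_k^{-10}).$$

For the moment let the numbers $\zeta_k=-r_k$ be random, independent of each other and of the perturbations. Write $\psi_k$ as a convex combination $\sum_i\mu_iV(\log\zeta^{(i)})$ of vertices, with $\zeta^{(i)}\in[1/\tau_k,3/\tau_k]$. Let $\zeta_k=\zeta^{(i)}$ with probability proportional to $\mu_i/(\zeta^{(i)})^4$. Then, for every $x$,

$$E\bigl[\zeta_k^4\,(x-V(\log\zeta_k))\bigr]=\kappa_k(x-\psi_k),\qquad\kappa_k=E\zeta_k^4\ge\tau_k^{-4}.\tag{6}$$

For large $K$ we have $c_k\sqrt p\le\zeta_k\le\frac14$, so the $G_k$ are admissible. Both projections act coordinatewise. Start at $\theta_K=(\psi_K,0,0)$.

Let $h_k$ be the average of $g(\theta_k')$ over $\zeta_k$ with $\theta_k$ held fixed, and put $\xi_k=a_k(\hat g_k-h_k)$. Then $\xi_k=O(1/k)$. By Taylor's formula, its mean given the past is $O(a_kc_k^2)=O(k^{-3/2})$. For large $K$, Kolmogorov's martingale inequality shows that, with probability at least $\frac12$, all partial sums of $\sum_{k\ge K}k^{1/4}\xi_k$ have norm at most $\frac12$. On this event, summation by parts gives $|T_k|\le k^{-1/4}$ for $T_k=\sum_{i\ge k}\xi_i$.

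*Tracking.* Let superscripts denote components, and put $D_k=x_k-T_k^x-\psi_k$. On the event above we show by induction that

$$z_k-T_k^z\le k^{-1/4},\qquad|D_k|\le\tau_k^{-5}.\tag{7}$$

Both bounds hold at $K$. Since $h_k^z\ge1$,

$$z_{k+1}-T_{k+1}^z\le\max\{-T_{k+1}^z,\ k^{-1/4}-1/k\}\le(k+1)^{-1/4}.$$

By (7), $z_k\le1/\tau_k$ and $x_k\in[-\frac34,\frac34]^m$. So, whatever the value of $\zeta_k$, the map $P_k$ keeps $x_k$ and replaces $z_k$ by $\zeta_k$. Also $\operatorname{dist}(x_k,\Gamma)=O(\tau_k^{-5})$. Hence (6) gives $h_k^x=\kappa_k(x_k-\psi_k)+O(\tau_k^{-10})$. Before projection, the next value of $D$ is thus $(1-a_k\kappa_k)D_k+O(a_k\tau_k^{-10})$. For large $K$, its norm is at most

$$\tau_k^{-5}-a_k\tau_k^{-9}+O(a_k\tau_k^{-10})\le\tau_{k+1}^{-5}.$$

The new $x$ is then inside the cube, so $P$ does not change it. This proves (7), and therefore $W(x_k)-2\sin\tau_k\to0$.

*Failure of convergence.* At a Kuhn–Tucker point, the condition in the coordinate $y$ is

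$$y=W(x),\quad\text{or}\quad y=1,\ W(x)\le1,\quad\text{or}\quad y=-1,\ W(x)\ge-1 .$$

Suppose $\operatorname{dist}(\theta_k,KT)\to0$. Consider a late stretch on which $2\sin\tau_k$ increases from near $-2$ to near $2$. On it, $y_k$ must move from near $1$ to near $-1$, in steps that tend to zero. So $y_k$ is near $\frac12$ at one time and near $-\frac12$ at a later time. At both times $2\sin\tau_k$ must be near $y_k$, which contradicts its increase.

Convergence thus fails with probability at least $\frac12$. By Fubini's theorem, the same holds for some deterministic sequence $\{r_k\}$. □

*Remark 4.* Requiring $\theta^*\in G$ would not rescue the verbatim statement. By altering the constraint function $-z$ on $z<-1$, one can add to $G$ a distant box around $\theta^*$ without changing the iterates.

*Remark 5.* Separate second-moment bounds on $\epsilon_k$ and $1/\Delta_{kl}$ do not suffice, even under (a) or (b). Take $G=[-1,1]$, $L=\theta^2/2$, $a_k=1/k$ and $c_k=-r_k=k^{-1/4}/2$. Let $\Delta_k$ be symmetric with $\Pr(|\Delta_k|\le u)=u^{5/2}$ on $[0,1]$, and let $\epsilon_k=\pm1/\Delta_k$ with an independent fair sign. Both second moments are finite. The noise contributes $\pm k^{-3/4}\Delta_k^{-2}$ to the step, and this exceeds $3$ in size with probability of order $k^{-15/16}$. By the Borel–Cantelli lemma, $|\theta_k|=1$ infinitely often, whereas $KT=\{0\}$.

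## 4. *Concluding remarks*

Under Assumptions 1 and 2, both convergence statements for projection SPSA follow from the single inequality (5). In case (a) no differential equation is needed, and in case (b) the equation enters because the hypothesis mentions it. The argument uses the martingale structure and square-summability available in SPSA, so it does not recover the Kushner–Clark theorem under that theorem's more general noise condition.

The counterexample uses margins $r_k$ that vanish slowly and are not required to be monotone. We have not determined whether (a) and (b) can both be dropped when $L$ is $C^3$ and $|r_k|$ is proportional to $c_k$.
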